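# Transferability of the Bulk Spectrum and the Query Complexity of Graph Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy of a graph is the nuclear norm of its adjacency matrix. On $n$ nodes it is at most $n^{3/2}$, and at this scale it is carried by eigenvalues that vanish in the graphon limit. Bakshi, Chepurko and Jayaram left open how many entries of a bounded matrix must be read to estimate this norm to within $\varepsilon n^{3/2}$. For fixed $\varepsilon$, the known bounds were $\Omega(n)$ and the trivial $n^2$. In this paper, we show that the answer is $n^2/(\log n)^{\Theta(1)}$. We split the spectrum at a threshold, as is done in the transferability analysis of graph filters. The band above the threshold is learned from a random subgraph and subtracted, and the band below it is recovered by extrapolating in the sampling rate. Our results show that (i) the subgraph induced by $O(n/(\varepsilon^2\log n))$ random nodes determines the energy and the whole spectral distribution, (ii) the order $n/\log n$ is optimal, and (iii) every algorithm, even an adaptive one, must read $\Omega(n^2/\log^{14}n)$ entries. The same orders in $n$ hold for all Schatten $q$-norms with $1\le q<2$.

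## I. Introduction

The energy of a graph is the sum of the absolute values of its adjacency eigenvalues [4]. For a general matrix the corresponding quantity is the nuclear, or Schatten-1, norm. Computing it requires the whole matrix, which is costly to acquire when the graph is large and dense.

Many parameters of a dense graph can be transferred from a small random subgraph, because they are continuous functions of the graph's limit, its graphon. The energy is not among them. Paley graphs and Erdős–Rényi graphs of density $1/2$ converge to the same graphon, yet their energies are asymptotic to $\frac12n^{3/2}$ and $\frac{4}{3\pi}n^{3/2}$ respectively. Bakshi, Chepurko and Jayaram [2] listed the query complexity of Schatten norms of bounded matrices as an open problem, noting that no nontrivial algorithm was known for the Schatten-1 norm even with additive error $\Theta(n^{3/2})$.

We approach this problem with an idea of Ruiz, Chamon and Ribeiro [1]. To transfer a graph filter from one graph to another, they cut the spectrum at a threshold. Few eigenvalues lie above it, and these can be matched across graphs. The eigenvalues below it are too crowded to be matched, and their contribution is treated as a non-transferable error. For us, this lower band holds almost all of the quantity to be estimated, and the upper band is what obscures it.

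We therefore transfer the upper band in order to subtract it (Prop. 1). The remainder has small norm, so its first $\Theta(\log n)$ moments can be extrapolated from nested subgraphs (Prop. 2). These moments give the spectral distribution (Thm. 1) and the energy (Prop. 3). We then prove lower bounds for algorithms that sample nodes (Thm. 2) and for algorithms that read arbitrary entries (Thm. 3).

Two conclusions follow. The first is that the bulk spectrum of every dense graph can be recovered from a vanishing fraction of its nodes, and that the smallest such fraction is $\Theta(1/\log n)$. The second is that, for each sufficiently small fixed $\varepsilon$, the number $Q$ of entries needed to estimate the energy to within $\varepsilon n^{3/2}$ satisfies
$$\Omega\Big(\frac{n^2}{\log^{14}n}\Big)\le Q\le O\Big(\frac{n^2}{\log^{2}n}\Big).$$
Thus a nontrivial algorithm exists, but none saves a power of $n$.

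### A. Related Work

The closest results are lower bounds. Paper [3] shows that nonadaptive testing of the Schatten-1 norm at constant accuracy takes $\Omega(n)$ queries. Paper [2] proves a nonadaptive bound $\tilde\Omega(\varepsilon^{-4})$, which approaches $n^2$ only when $\varepsilon$ approaches $n^{-1/2}$. For fixed $\varepsilon$, we know of no earlier $o(n^2)$ algorithm and no earlier nearly quadratic lower bound against adaptive queries.

Papers [5], [6] estimate all eigenvalues of a bounded matrix from a random submatrix, with error $\varepsilon n$. Paper [7] estimates the spectrum of the normalized adjacency matrix, which on dense graphs is the same scale. These guarantees give no saving at scale $\sqrt n$. Papers [8], [9] estimate spectra through moments, with guarantees that depend on a bound on the spectrum or on incoherence. We take the passage from moments to distributions from [8]. Paper [10] studies Schatten norms under linear and bilinear sketches, which may depend on every entry.

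Several other tools are borrowed. Our approximation of the upper band is a truncated Nyström approximation [15]. Rank inequalities were used in [16] to prove concentration for spectra of submatrices. Thm. 2 adapts the moment matching arguments developed for support size estimation [11]–[13], where the order $n/\log n$ also arises. Gaussian interpolation was used against adaptive query algorithms in [14].

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{(q)}$ for the Schatten $q$-norm, and $s_i(\cdot)$ for the singular values in decreasing order. $X_{IJ}$ is a submatrix, and a dot in place of $I$ or $J$ stands for all indices. Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $n$ is sufficiently large.

## II. Preliminary Definitions

### A. Spectral Distributions and Energy

We consider graphs on $n$ nodes with adjacency matrix $A$. Our algorithm also applies to weighted and signed graphs.

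**AS1.** *The matrix $A\in\mathbb R^{n\times n}$ is symmetric and $|A_{ij}|\le1$.*

We use the shift operator $S=A/\sqrt n$, whose rows have norm at most one.

**Definition 1** (Spectral distribution and energy). The spectral distribution of a symmetric $n\times n$ matrix $X$ is $\mu_X=\frac1n\sum_i\delta_{\lambda_i(X)}$. For $1\le q\le2$, the normalized $q$-energy of $A$ is
$$\mathcal E_q(A)=\Big(\int|\lambda|^q\,d\mu_S\Big)^{1/q}=\frac{\|A\|_{(q)}}{n^{1/2+1/q}}.$$

The function $\mathcal E_q$ is a norm, and under AS1 we have $\mathcal E_q(A)\le\mathcal E_2(A)\le1$. The energy of the graph is $n^{3/2}\mathcal E_1(A)$.

We compare spectral distributions in the Wasserstein distance
$$W_1(\mu,\nu)=\sup_{h\ 1\text{-Lipschitz}}\Big|\int h\,d\mu-\int h\,d\nu\Big|.$$
Estimating $\mu_S$ in this distance means estimating $\frac1n\operatorname{tr}h(S)$ for all Lipschitz graph filters $h$ at once.

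### B. Access Models

**Definition 2** (Node and edge queries). An algorithm makes $m$ *node queries* if it selects $m$ nodes and reads the subgraph they induce. It makes $Q$ *edge queries* if it reads $Q$ entries of $A$. It is *adaptive* if its choices depend on earlier answers. It *$\varepsilon$-estimates* a parameter if, on every input, its error is at most $\varepsilon$ with probability at least $2/3$.

An algorithm that makes $m$ node queries makes at most $m^2$ edge queries.

## III. Transferability of the Spectrum

We handle the upper band in Sec. III-A and the lower band in Sec. III-B, and combine them in Sec. III-C. The threshold $c$ between the bands is tied to the sampling rate $p$.

**AS2.** *The sampling rate satisfies $1/\log n\le p\le1$, and $c=\sqrt{24\log n/p}$.*

### A. The Upper Band

Let $\mathcal P$ contain each node independently with probability $p$. Define
$$Y=\frac{S_{\cdot\mathcal P}}{\sqrt p},\qquad B=\frac{S_{\mathcal P\mathcal P}}{p},\qquad L=Y g(B)Y^{\mathsf T},\qquad R=S-L,\tag{1}$$
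where $g(\lambda)=1/\lambda$ for $|\lambda|\ge c$ and $g(\lambda)=0$ otherwise. The entry $R_{ij}$ can be computed from the subgraph induced by $\mathcal P\cup\{i,j\}$.

**Definition 3** ($c$-band norm). For a symmetric matrix $X$,
$$[X]_c=\max\Big\{\frac{\|X\|}{c},\ \max_i\|Xe_i\|,\ c\max_{i,j}|X_{ij}|\Big\}.$$

The part of $S$ with eigenvalues in $(-c,c)$ has $c$-band norm at most $2$, but we cannot query it. The next result shows that $R$ can take its place.

**Proposition 1** (Removal of the upper band). *There is an absolute constant $C_1$ such that, under AS1–AS2, with probability at least $1-4n^{-2}$,*
$$|\mathcal P|\le2pn,\qquad [R]_c\le C_1,\qquad W_1(\mu_S,\mu_R)\le 2/c.$$

*Proof.* See Appendix A. ∎

No eigenvalue margin is needed, because $L$ approximates the upper band as a whole.

### B. The Lower Band

Give the nodes independent uniform labels $u_i\in[0,1]$, independent of $\mathcal P$, and let $\mathcal T_t=\{i:u_i\le t\}$. Set
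$$f_k(t)=\tfrac1n\operatorname{tr}\big(R_{\mathcal T_t\mathcal T_t}\big)^k .$$
A closed walk through $j$ distinct nodes survives in $\mathcal T_t$ with probability $t^j$. Hence, for fixed $R$, the expectation of $f_k(t)$ is a polynomial in $t$ of degree at most $k$. Its value at $t=1$ is the $k$th moment of $\mu_R$. We observe $f_k$ on $[0,p]$ and extrapolate:
$$\hat m_k=\sum_{j=0}^k f_k(t_j)\prod_{l\ne j}\frac{1-t_l}{t_j-t_l},\qquad t_j=\frac{jp}{k}.\tag{2}$$

**Proposition 2** (Transferability of moments). *There is an absolute constant $C_2\ge C_1$ with the following property. Assume AS2, fix $R$ with $[R]_c\le C_1$, and put $b=C_2c$. For $1\le k\le\log n$,*
$$\mathbb E\,\hat m_k=\int\lambda^k\,d\mu_R,\qquad \operatorname{Var}(\hat m_k)\le16\,b^{2k}/n.$$

*Proof.* See Appendix A. ∎

### C. Spectrum and Energy Transferability

Let $K=\lfloor\frac14\log n\rfloor$. Our estimate $\hat\mu$ is a probability measure on $[-b,b]$ that minimizes
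$$\max_{1\le k\le K}\ b^{-k}\Big|\int\lambda^k\,d\hat\mu-\hat m_k\Big|.\tag{3}$$
It depends on $A$ only through the subgraph induced by $\mathcal P\cup\mathcal T_p$.

**Theorem 1** (Spectrum transferability from a random subgraph). *Under AS1–AS2, with probability at least $1-n^{-1/3}$, we have $|\mathcal P\cup\mathcal T_p|\le4pn$ and*
$$W_1(\hat\mu,\mu_S)\le\frac2c+\frac{Cc}{\log n}\le\frac{C_3}{\sqrt{p\log n}},\tag{4}$$
*where $C_3\ge1$ is an absolute constant.*

*Proof.* See Appendix B. ∎

The bound has two terms. The first is the cost of removing the upper band. The second is the resolution of polynomial filters of order $K$ on a band of width proportional to $c$. Both vanish whenever $p\log n\to\infty$, which allows $p\to0$.

**Proposition 3** (Energy transferability). *Assume AS1. Let $1\le q<2$, $0<\varepsilon<1$ and $\delta=(\varepsilon^q/3)^{1/(2-q)}$. Then $\mathcal E_q$ can be $\varepsilon$-estimated with $O(n/(\delta^2\log n))$ nonadaptive node queries. In particular, the energy can be estimated to within $\varepsilon n^{3/2}$ with*
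$$O\Big(\frac{n}{\varepsilon^2\log n}\Big)\ \text{node queries, and so with}\ O\Big(\frac{n^2}{\varepsilon^4\log^2n}\Big)\ \text{edge queries.}$$

*Proof.* Take $p=C_3^2/(\delta^2\log n)$. If $p>1$, read the whole graph. Otherwise compute $\hat\mu$, aborting if more than $4pn$ nodes are drawn. By Thm. 1, $W_1(\hat\mu,\mu_S)\le\delta$ with high probability.

The filter $h(\lambda)=\min(|\lambda|,1/\delta)^q$ is $2\delta^{1-q}$-Lipschitz, and $0\le|\lambda|^q-h(\lambda)\le\delta^{2-q}\lambda^2$. Therefore $\int h\,d\hat\mu$ is within $3\delta^{2-q}=\varepsilon^q$ of $\mathcal E_q(A)^q$. Its $q$th root is within $\varepsilon$ of $\mathcal E_q(A)$. ∎

## IV. Limits to Transferability

We first construct spectra that share many moments but have different energies (Sec. IV-A). We then turn them into lower bounds in both access models (Sec. IV-B) and interpret the results (Sec. IV-C).

### A. Spectra with Matching Moments

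For an integer $D\ge3$, let $\Xi=\{2,3,5\}\cup\{j^2:1\le j\le D\}$. Call $x=(x_\xi)_{\xi\in\Xi}$ *admissible* if $|x_\xi-\xi|\le1/4$ for all $\xi$, and define
$$w_\xi(x)=\frac{\prod_{\zeta\in\Xi}\zeta}{\prod_{\zeta\in\Xi\setminus\{\xi\}}(x_\zeta-x_\xi)}.$$

**Lemma 1** (Moment matching weights). *Let $1\le q<2$. There are an absolute constant $C_w$ and a constant $a_q>0$ such that, for all $D$ and all admissible $x$:*

1. $\sum_\xi w_\xi x_\xi^k=0$ *for* $0\le k\le D$;
2. $|w_\xi|\le C_w\,\xi^{-2}$;
3. $\sum_\xi w_\xi x_\xi^{q/2-1}\ge a_q$ *and* $\sum_\xi w_\xi x_\xi^{q/2}\le-a_q$.

*Proof.* See Appendix C. ∎

The $x_\xi$ will play the role of squared eigenvalues. Property 2 keeps the second moment of the spectrum bounded, as AS1 requires. Property 3 gives an energy gap that does not shrink as more moments are matched.

### B. Lower Bounds

**Theorem 2** (Node queries). *For every $1\le q<2$ there is $\varepsilon_q>0$ such that any algorithm that $\varepsilon_q$-estimates $\mathcal E_q$ on simple graphs makes $\Omega(n/\log n)$ node queries, even if it is adaptive.*

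*Proof.* See Appendix C. ∎

This matches Prop. 3. An algorithm might still do better by reading entries in some other pattern. The next theorem limits that gain to a power of $\log n$.

**Theorem 3** (Edge queries). *For every $1\le q<2$ there are $\varepsilon'_q,\kappa_q>0$ such that any algorithm that $\varepsilon'_q$-estimates $\mathcal E_q$ on simple graphs makes at least $\kappa_q\,n^2/\log^{14}n$ edge queries, even if it is adaptive.*

*Proof.* See Appendix D. ∎

Since $|\lambda|$ is 1-Lipschitz, both theorems also apply to estimating $\mu_S$ in $W_1$.

### C. Discussion

**The non-transferable band.** Paper [1] normalizes $A$ by $n$. In that normalization our threshold is $c/\sqrt n=O(\log n/\sqrt n)$, so the entire lower band collapses to zero in the graphon limit. Thm. 1 shows that its distribution can nevertheless be transferred, although no individual eigenvalue in it is matched.

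**Transferability and discriminability.** The threshold creates a tradeoff similar to that of [1]. A smaller subgraph reliably detects only larger eigenvalues, which forces $c$ up. The extrapolation supports about $\log n$ moments whatever the value of $c$, so a wider lower band is resolved less finely. Constant resolution requires $c=O(\log n)$, that is, $p=\Omega(1/\log n)$. Thm. 2 shows that this limit applies to every estimator.

**The endpoint $q=2$.** The quantity $\mathcal E_2(A)^2$ is the average squared entry of $A$, so a constant number of queries estimates it to any fixed accuracy. The query complexity therefore drops from $n^{2-o(1)}$ to $O(1)$ at $q=2$.

## V. Conclusions

We showed that the spectral distribution of a dense graph at scale $\sqrt n$, and with it the energy, can be transferred from a random induced subgraph. For small fixed accuracy and $1\le q<2$, estimating the Schatten $q$-norm takes $\Theta(n/\log n)$ node queries and $n^2/(\log n)^{\Theta(1)}$ edge queries.

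Our analysis has three limitations. It places the exponent of the logarithm for edge queries between $2$ and $14$ without determining it. It does not show that the dependence on $\varepsilon$ in Prop. 3 is optimal. Finally, the savings are asymptotic and concern the number of entries read. We do not claim a subquadratic running time.

## Appendix A: Proofs of Props. 1 and 2

We use two known results.

**Proposition 4** (Random principal submatrices [17]). *Let $X$ be a symmetric $n\times n$ matrix, let $\mathcal P$ contain each index independently with probability $p$, and let $k=2\log n$. Then*
$$\big(\mathbb E\|X_{\mathcal P\mathcal P}\|^k\big)^{1/k}\le C\Big(p\|X\|+\sqrt{pk}\,\max_i\|Xe_i\|+k\max_{i,j}|X_{ij}|\Big).$$

Under AS2 we have $k\le pc^2$, and so
$$\big(\mathbb E\|X_{\mathcal P\mathcal P}\|^{2\log n}\big)^{1/(2\log n)}\le Cpc\,[X]_c.\tag{5}$$

**Proposition 5** (Matrix Chernoff bounds [18]). *Let $\Sigma$ be a sum of independent positive semidefinite matrices of dimension at most $n$, each of norm at most $\rho$. If $\mathbb E\Sigma\succeq aI$, then $\Pr(\lambda_{\min}(\Sigma)\le a/2)\le ne^{-a/(8\rho)}$. If $\mathbb E\Sigma\preceq aI$, then $\Pr(\|\Sigma\|\ge2a)\le ne^{-a/(3\rho)}$.*

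*Proof of Prop. 1.* Write $S=V\Lambda V^{\mathsf T}+S^{<c}$, where $\Lambda$ holds the eigenvalues of magnitude at least $c$ and $V$ holds their orthonormal eigenvectors.

The eigenpairs $(\lambda_l,v_l)$ of $S$ satisfy $\sum_l\lambda_l^2v_l(i)^2=\|Se_i\|^2\le1$ for every $i$. Hence the rows of $S^{<c}$ have norm at most $1$, the rows of $V$ have norm at most $1/c$, and
$$\sum_{|\lambda_l|\ge c}|\lambda_l|\,v_l(i)^2\le1/c.$$
By Cauchy–Schwarz, the entries of $V\Lambda V^{\mathsf T}$ are at most $1/c$ in magnitude. Since $c\le\sqrt n$, we obtain $[S^{<c}]_c\le2$.

Put $U=V_{\mathcal P\cdot}/\sqrt p$, $E_1=S^{<c}_{\cdot\mathcal P}/\sqrt p$ and $E_2=S^{<c}_{\mathcal P\mathcal P}/p$. Each of the following fails with probability at most $n^{-2}$:
$$U^{\mathsf T}U\succeq\tfrac12I,\qquad\|E_1\|\le\sqrt2\,c,\qquad\|E_2\|\le Cc,\qquad|\mathcal P|\le2pn.$$
The first is Prop. 5 for the outer products of the sampled rows of $V$, with $a=p$ and $\rho=c^{-2}$. The second is Prop. 5 for the sampled columns of $S^{<c}$, with $a=pc^2$ and $\rho=1$. The third follows from (5) and Markov's inequality. The fourth is the scalar Chernoff bound. Assume that all four hold.

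Let $F=V(U^{\mathsf T}U)^{-1}U^{\mathsf T}$, or $F=0$ if the upper band is empty. Then $FU=V$ and $\|F\|\le\sqrt2$. From $Y=V\Lambda U^{\mathsf T}+E_1$ and $B=U\Lambda U^{\mathsf T}+E_2$ we get
$$Y=FB+E\ \text{ with }\ E=E_1-FE_2,\qquad FBF^{\mathsf T}-S=FE_2F^{\mathsf T}-S^{<c}.$$
Thus $\|E\|\le Cc$ and $\|FBF^{\mathsf T}-S\|\le Cc$.

The definition of $g$ gives $\|g(B)\|\le1/c$, $\|Bg(B)\|\le1$ and $\|Bg(B)B-B\|\le c$. Expanding $L=(FB+E)g(B)(FB+E)^{\mathsf T}$,
$$\|L-FBF^{\mathsf T}\|\le2c+2\sqrt2\,\|E\|+\|E\|^2/c\le Cc.$$
Therefore $\|R\|\le Cc$. We also have $\|Yg(B)\|\le\sqrt2+\|E\|/c\le C$.

By AS1, each row of $Y$ has squared norm at most $|\mathcal P|/(pn)\le2$. It follows that
$$|L_{ij}|\le2/c,\qquad\|Le_i\|\le\sqrt2\,\|Yg(B)\|\le C,\qquad\|L\|_{(1)}\le\|g(B)\|\,\|Y\|_{(2)}^2\le2n/c.$$
The first two bounds complete the proof that $[R]_c\le C_1$. The third, together with Lidskii's inequality for ordered eigenvalues, gives
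$$W_1(\mu_S,\mu_R)\le\frac1n\sum_i|\lambda_i(S)-\lambda_i(R)|\le\frac{\|L\|_{(1)}}n\le\frac2c.\qquad∎$$

*Proof of Prop. 2.* Formula (2) is Lagrange interpolation, which is exact for polynomials of degree at most $k$. Hence $\hat m_k$ is unbiased.

Fix $t\le p$, and let $X$ be $R_{\mathcal T_t\mathcal T_t}$ padded with zeros to size $n$. Resampling one label produces a matrix $X'$ with $\operatorname{rank}(X-X')\le2$. The eigenvalue counting functions of $X$ and $X'$ then differ by at most $2$. With $\rho=\max(\|X\|,\|X'\|)$, integration by parts gives
$$|\operatorname{tr}X^k-\operatorname{tr}X'^k|\le2\int_{-\rho}^{\rho}k|\lambda|^{k-1}d\lambda=4\rho^k.$$
The Efron–Stein inequality yields $\operatorname{Var}(\operatorname{tr}X^k)\le16n\,\mathbb E\|X\|^{2k}$. Since $\|X\|\le\|R_{\mathcal T_p\mathcal T_p}\|$ and $k\le\log n$, inequality (5) shows that $f_k(t)$ has standard deviation at most $4(CC_1pc)^k/\sqrt n$.

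The absolute values of the coefficients in (2) sum to at most
$$\Big(\frac kp\Big)^k\sum_{j=0}^k\frac1{j!\,(k-j)!}=\frac{(2k/p)^k}{k!}\le\Big(\frac{2e}p\Big)^k.$$
By Minkowski's inequality, $\hat m_k$ has standard deviation at most $4(2eCC_1c)^k/\sqrt n$. Take $C_2=\max(1,2eC)\,C_1$. ∎

## Appendix B: Proof of Thm. 1

Condition on a set $\mathcal P$ for which the conclusions of Prop. 1 hold. Then $\mu_R$ is supported in $[-b,b]$. By Prop. 2 and Chebyshev's inequality, the objective (3) evaluated at $\mu_R$ is at most $n^{-0.3}$, except with probability $16Kn^{-0.4}$. Since $\hat\mu$ is a minimizer,
$$\Big|\int(\lambda/b)^k\,d(\hat\mu-\mu_R)\Big|\le2n^{-0.3},\qquad0\le k\le K.$$

Let $h$ be 1-Lipschitz with $h(0)=0$. The function $z\mapsto h(bz)/b$ is 1-Lipschitz on $[-1,1]$. By Jackson's theorem, it is uniformly within $6/K$ of a polynomial $P$ of degree at most $K$.

We have $|P|\le7$ on $[-1,1]$, so the Chebyshev coefficients of $P$ are at most $14$ in magnitude. By the three-term recurrence, the monomial coefficients of the $k$th Chebyshev polynomial have absolute sum at most $3^k$. Those of $P$ therefore have absolute sum at most $21\cdot3^K$. Since $3^K\le n^{0.28}$,
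$$W_1(\hat\mu,\mu_R)\le b\Big(\frac{12}K+42\cdot3^Kn^{-0.3}\Big)\le\frac{Cc}{\log n}.$$

Prop. 1 and the triangle inequality give the first bound in (4), and AS2 gives the second. Finally, $|\mathcal T_p|\le2pn$ except with probability $n^{-2}$. The total failure probability is at most $5n^{-2}+16Kn^{-0.4}\le n^{-1/3}$. ∎

## Appendix C: Proofs of Lemma 1 and Thm. 2

*Proof of Lemma 1.* The weights are the coefficients of the partial fraction expansion
$$\varphi(t):=\prod_{\zeta\in\Xi}\frac{\zeta}{x_\zeta+t}=\sum_{\xi\in\Xi}\frac{w_\xi}{x_\xi+t}.$$
As $t\to\infty$, we have $\varphi(t)=O(t^{-D-3})$. Expanding the right side in powers of $1/t$ proves property 1.

For property 3, let $\alpha=q/2\in(0,1)$. We use the identity
$$x^{\alpha-1}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{t^{\alpha-1}}{x+t}\,dt.$$
Together with $x/(x+t)=1-t/(x+t)$ and $\sum_\xi w_\xi=0$, it gives
$$\sum_\xi w_\xi x_\xi^{\alpha-1}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty t^{\alpha-1}\varphi(t)\,dt,\qquad\sum_\xi w_\xi x_\xi^{\alpha}=-\frac{\sin\pi\alpha}{\pi}\int_0^\infty t^{\alpha}\varphi(t)\,dt.$$
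The function $\varphi$ is positive on $[0,\infty)$. Since $\sum_\zeta1/\zeta<3$, on $[0,1]$ we have $\varphi\ge\prod_\zeta(1+5/(4\zeta))^{-1}\ge e^{-4}$. So we may take $a_q=e^{-4}\sin(\pi\alpha)/(2\pi)$.

For property 2, admissibility gives
$$|x_\zeta-x_\xi|\ge|\zeta-\xi|-\tfrac12\ge|\zeta-\xi|\,e^{-1/|\zeta-\xi|}.$$
The sums $\sum_{\zeta\ne\xi}|\zeta-\xi|^{-1}$ are uniformly bounded, because $|k^2-j^2|\ge(k-j)^2$. Hence
$$|w_\xi|\le C\,\xi\prod_{\zeta\ne\xi}|1-\xi/\zeta|^{-1}.$$
For $\xi\in\{2,3,5\}$, this product converges as $D\to\infty$ and is therefore bounded. For $\xi=j^2$, the factors with $\zeta\in\{2,3,5\}$ contribute at most $C\xi^{-3}$. The remaining factors contribute
$$\prod_{k\le D,\ k\ne j}\Big|1-\frac{j^2}{k^2}\Big|^{-1}=\frac{2\,(D!)^2}{(D-j)!\,(D+j)!}\le2.\qquad∎$$

From here on, $D=3\lceil\log n\rceil+2$. We write
$$\mathcal D(X)=\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix}.$$
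A matrix $X$ with entries $\pm1$ defines a simple bipartite graph whose edges are its $+1$ entries. We pad this graph to $n$ nodes with isolated nodes. Its adjacency matrix differs from the padded matrix $\mathcal D(X)/2$ by a matrix of nuclear norm at most $n$. Since $q<2$,
$$\mathcal E_q(A)=\frac{2^{1/q-1}\,\|X\|_{(q)}}{n^{1/2+1/q}}+o(1).\tag{6}$$

*Proof of Thm. 2.* Take $x_\xi=\xi$ in Lemma 1. Define two laws $\pi^\pm$ on $\{0,\dots,D^2\}$ by placing mass $\max(\pm w_\xi,0)/(3C_w)$ at each $\xi\in\Xi$ and the remaining mass at $0$. By Lemma 1, these laws have mean at most $1$ and equal moments up to order $D$. Their moments of order $q/2$ differ by at least $a_q/(3C_w)$.

Let $N\in(n/4,n/2]$ be a power of two, let $H$ be an $N\times N$ Hadamard matrix, and let $M=\lfloor n/8\rfloor$. Draw $b_1,\dots,b_M$ independently from $\pi^+$ or from $\pi^-$. Let $X$ consist of $b_a$ copies of row $a$ of $H$, for each $a\le M$. Take the graph of $X$ and label its nodes uniformly at random. If $\sum_ab_a>n/2$, take the empty graph instead. By Hoeffding's inequality, $\sum_ab_a\le n/4$ except with probability $e^{-\Omega(n/D^4)}$.

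The nonzero singular values of $X$ are the nonzero numbers $\sqrt{Nb_a}$. By (6),
$$\mathcal E_q(A)=\frac12\sqrt{\frac Nn}\,\Big(\frac2n\sum_ab_a^{q/2}\Big)^{1/q}+o(1).$$
By Hoeffding's inequality again, under the two laws this concentrates at values that differ by at least a positive constant depending only on $q$. Let $\varepsilon_q$ be a third of that constant. It remains to show that $m\le n/(e^2D)$ node queries cannot distinguish the two cases.

We switch the laws of $b_1,\dots,b_M$ from $\pi^+$ to $\pi^-$ one at a time. At step $a$, condition on the other multiplicities. Their sum is at most $n/4$ except with probability $e^{-\Omega(n/D^4)}$. The graph can then be generated in two stages. First, place uniformly at random the $N$ column nodes, the copies of the other rows, and a *pool* of $D^2$ further nodes. Second, make a uniformly random $b_a$-subset of the pool the copies of row $a$. All remaining nodes are isolated.

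Reveal to the algorithm the role of each node it selects, including whether the node is in the pool. Whatever its strategy, the number of pool nodes it meets is hypergeometric. This number exceeds $D$ with probability at most
$$\binom{D^2}{D+1}\Big(\frac mn\Big)^{D+1}\le\Big(\frac{eDm}n\Big)^{D+1}\le n^{-3}.$$

Consider a transcript containing $r\le D$ pool nodes, of which $k$ are copies of row $a$. Its probability depends on $b_a$ only through the product of falling factorials $(b_a)_k(D^2-b_a)_{r-k}$. This is a polynomial of degree at most $D$, so the transcript is equally likely under $\pi^+$ and $\pi^-$.

Summing over the $M$ steps, the two laws of the transcript have total variation distance $o(1)$. This is incompatible with success probability $2/3$. ∎

## Appendix D: Proof of Thm. 3

We build a path of random graphs along which the energy changes while $D$ moments stay fixed. We then show that the acceptance probability of an algorithm with few queries is almost constant along this path.

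### 1) The path

Let $N=\lfloor n/2\rfloor$. Let $\rho\ge1$ and $\gamma>0$ be constants to be fixed below, and set $n_\xi=\lceil\gamma N\xi^{-2}\rceil$. For large $n$, $n_\xi\le2\gamma N\xi^{-2}$. Consider the differential equation
$$\dot x_\xi=\frac{\gamma N}{n_\xi}\,w_\xi(x),\qquad x_\xi(0)=\xi.$$
By Lemma 1, $|\dot x_\xi|\le C_w$. The solution therefore exists and stays admissible on $[0,\tau]$, where $\tau=1/(4C_w)$.

Let $y_1(t),\dots,y_M(t)$ list the numbers $\rho^2x_\xi(t)/N$, each repeated $n_\xi$ times. Then $M\le C\gamma N$, and Lemma 1 gives
$$\sum_a\dot y_a\,y_a^{k}=0\quad(0\le k\le D),\qquad y_a\le\frac{2\rho^2D^2}N,\qquad|\dot y_a|\le\frac{C_w\rho^2}N.\tag{7}$$
In particular, $\nu=\sum_ay_a$ does not depend on $t$. It satisfies $\nu\le C\rho^2\gamma$ and converges as $n\to\infty$.

Define $\Theta(t)=(\gamma N)^{-1}\sum_\xi n_\xi x_\xi(t)^{q/2}$. Then $\Theta\le C$, and by property 3 of Lemma 1,
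$$\Theta(\tau)-\Theta(0)\ge\tau a_q/2.\tag{8}$$

Let $u_a,v_a\in\mathbb R^N$ and $G\in\mathbb R^{N\times N}$ have independent standard Gaussian entries. Set
$$Z_t=\sum_a\sqrt{y_a(t)}\,u_av_a^{\mathsf T},\qquad X_t=\operatorname{sign}(Z_t+G),$$
with the sign taken entrywise. The input at time $t$ is the graph of $X_t$.

### 2) The energy changes

We use the following form of the semicircle law.

**Proposition 6** (Semicircle law; see [20]). *Consider symmetric $n\times n$ matrices $E$ whose entries on and above the diagonal are independent, centered and uniformly bounded. If $\max_i|n^{-1}\sum_j\mathbb EE_{ij}^2-\sigma^2|\to0$, then $\mu_{E/\sqrt n}$ converges weakly in probability to the semicircle law of variance $\sigma^2$.*

For an $N\times N$ matrix $X$, put $\Psi(X)=N^{-1}\sum_i(s_i(X)/\sqrt N)^q$. Then $\Psi^{1/q}$ is a norm, and $\Psi(X)^{1/q}\le\|X\|_{(2)}/N$.

Let $\psi(z)=\mathbb E\operatorname{sign}(z+G_{11})$ and $\beta=\sqrt{2/\pi}$, so that $|\psi(z)-\beta z|\le|z|^3$. Fix $t\in\{0,\tau\}$ and decompose
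$$X_t=\beta Z_t+E+E',\qquad E=X_t-\psi(Z_t),\qquad E'=\psi(Z_t)-\beta Z_t.$$
We estimate the three terms, assuming that $\rho^2\gamma$ is small.

*The term $E'$.* Given the vectors $u_a$, the entries in row $i$ of $Z_t$ are independent centered Gaussians of variance $\sum_ay_au_a(i)^2$. Their unconditional sixth moments are thus at most $C\nu^3$. By Markov's inequality, $\Psi(E')^{1/q}\le C\nu^{3/2}$ with probability at least $0.99$.

*The term $E$.* By Bernstein's inequality and (7), with probability $1-o(1)$ all the row variances above equal $\nu+o(1)$. By Hoeffding's inequality, the row averages of the numbers $1-\psi([Z_t]_{ij})^2$ then converge uniformly to a limit that does not depend on $t$. The same is true of the column averages.

Given $Z_t$, these numbers are the variances of the entries of $E$, which are independent, centered and bounded by $2$. So Prop. 6 applies to $\mathcal D(E)$. Moreover, $\|E\|\le C\sqrt N$ with probability $1-o(1)$ [19, Thm. 4.4.5]. Hence $\Psi(E)$ converges in probability to a constant $e_0$ that does not depend on $t$.

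*The term $\beta Z_t$.* With probability $1-o(1)$, the two $N\times M$ Gaussian matrices with columns $u_a$ and $v_a$ have all their singular values equal to $\sqrt N(1+O(\sqrt\gamma))$ [19, Thm. 4.6.1]. The nonzero singular values of $Z_t/\sqrt N$ are then $\rho\sqrt{x_\xi}\,(1+O(\sqrt\gamma))$, with multiplicities $n_\xi$.

By Weyl's inequalities,
$$|s_i(\beta Z_t+E)-\beta s_i(Z_t)|\le C\sqrt N\quad(i\le M),\qquad s_{i+M}(E)\le s_i(\beta Z_t+E)\le s_{i-M}(E)\quad(i>M),$$
where $s_j=0$ for $j>N$. The indices $i>M$ therefore contribute $\Psi(E)+O(\gamma)$ to $\Psi(\beta Z_t+E)$. Using $\sum_\xi n_\xi x_\xi\le C\gamma N$, the indices $i\le M$ contribute
$$\gamma\beta^q\rho^q\,\Theta(t)\,\big(1+O(\sqrt\gamma)\big)+O(\gamma\rho^{q-1}).$$
Since $\Psi(X_t)\le1$, adding $E'$ changes $\Psi$ by $O(\nu^{3/2})$. Altogether, with probability at least $0.98$,
$$\Psi(X_t)=e_0+\gamma\rho^q\Big[\beta^q\,\Theta(t)+O\big(\rho^{-1}+\rho^2\sqrt\gamma\big)\Big]+o(1),$$
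with absolute implied constants.

Fix $\rho$ large and then $\gamma$ small, both depending only on $q$. By (8) and (6), the $q$-energies at times $0$ and $\tau$ lie, each with probability at least $0.98$, in two intervals a constant distance apart. Let $\varepsilon'_q$ be a third of this distance.

An $\varepsilon'_q$-estimator with $Q$ edge queries yields a test whose acceptance probabilities at the two endpoints differ by at least $0.3$. After fixing its random choices, we obtain a deterministic adaptive algorithm $T$, with values in $\{0,1\}$, that reads at most $Q$ distinct entries and satisfies
$$\mathbb E\,T(Z_\tau+G)-\mathbb E\,T(Z_0+G)\ge0.3.\tag{9}$$

### 3) The derivative along the path

Let $\Phi(Z)=\mathbb E_G\,T(Z+G)$. This function is smooth, and each of its derivatives is bounded. Write $\partial_{ij}=\partial/\partial Z_{ij}$, and let $\Delta$ be the $N\times N$ matrix of commuting operators
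$$\Delta_{ii'}=\sum_j\partial_{ij}\partial_{i'j}.$$
Then $\Delta^k\Phi$ is a matrix-valued function. Put
$$I_{a,k}=\mathbb E\big[u_a^{\mathsf T}(\Delta^k\Phi)(Z_t)\,u_a\big],\qquad J_k=\mathbb E\operatorname{tr}(\Delta^k\Phi)(Z_t).$$

For smooth $f$, the derivative of $f(Z_t)$ in $v_a(j)$ is $\sqrt{y_a}\sum_iu_a(i)\,\partial_{ij}f$. Its derivative in $u_a(i)$ is $\sqrt{y_a}\sum_jv_a(j)\,\partial_{ij}f$. Gaussian integration by parts in $v_a$ gives
$$\frac{\partial}{\partial y_a}\mathbb E\,\Phi(Z_t)=\frac1{2\sqrt{y_a}}\sum_{i,j}\mathbb E\big[u_a(i)v_a(j)\,\partial_{ij}\Phi\big]=\tfrac12I_{a,1}.$$
Integrating by parts first in $u_a$ and then in $v_a$ gives
$$I_{a,k}=J_k+\sqrt{y_a}\sum_{i,i',j}\mathbb E\big[u_a(i)v_a(j)\,\partial_{i'j}(\Delta^k)_{ii'}\Phi\big]=J_k+y_aI_{a,k+1}.$$

Let $r=D+1$, which is a multiple of $3$. Iterating, $I_{a,1}=\sum_{k=1}^Dy_a^{k-1}J_k+y_a^DI_{a,r}$. The numbers $J_k$ do not depend on $a$, so by (7) they cancel along the path:
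$$\frac d{dt}\,\mathbb E\,\Phi(Z_t)=\frac12\sum_a\dot y_a\,y_a^D\,I_{a,r}.$$
Using (7), $M\le N$ and $\mathbb E\|u_a\|^2=N$, we conclude that
$$\Big|\frac d{dt}\,\mathbb E\,\Phi(Z_t)\Big|\le CN^2\Big(\frac{2\rho^2D^2}N\Big)^r\sup_Z\|(\Delta^r\Phi)(Z)\|.\tag{10}$$

### 4) Few queries make the derivative small

**Lemma 2.** *Let $d$ be an integer with $1\le d\le N/D$. If $T$ makes at most $d^2$ adaptive queries, then for every $Z$,*
$$\|(\Delta^r\Phi)(Z)\|\le\Big(CN\,(dD/N)^{1/3}\Big)^r.$$

*Proof.* Fix $Z$. Call a row or column *heavy* once $T$ has made $d$ queries in it. We augment the algorithm so that it reads each row or column in full as soon as it becomes heavy. These extra reads do not count towards heaviness and do not affect the output. At the end, the set $I$ of heavy rows and the set $J$ of heavy columns each have size at most $d$.

*Reduction to the entries read.* Let $G'$ be an independent copy of $G$, and let $\Gamma=G+\mathrm iG'$. For standard Gaussian $g'$, the $k$th Hermite polynomial is $g\mapsto\mathbb E_{g'}(g+\mathrm ig')^k$. Differentiating the Gaussian density therefore gives, for every polynomial $P$ in the matrix entries,
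$$P(\partial)\Phi(Z)=\mathbb E\big[T(Z+G)\,P(\Gamma)\big].$$
Given the transcript, the unread entries of $G$ are still independent standard Gaussians. Also $\mathbb E(g+\mathrm ig')^k=0$ for $k\ge1$ when $g$ and $g'$ are independent standard Gaussians. Every monomial that contains an unread entry thus has conditional mean zero.

Let $W$ be $\Gamma$ with its unread entries set to zero, and let $\mathcal W=\mathcal D(W)$. All transposes here are taken without conjugation. We have shown that
$$(\Delta^r\Phi)(Z)=\mathbb E\big[T(Z+G)\,(WW^{\mathsf T})^r\big].$$
Since $(WW^{\mathsf T})^r$ is a block of $\mathcal W^{2r}$,
$$\|(\Delta^r\Phi)(Z)\|\le\mathbb E\|\mathcal W^3\|^{2r/3}.\tag{11}$$

*The light block.* Let $W^\circ$ retain those entries of $\Gamma$ that $T$ queried while neither their row nor their column was heavy. Each such entry was unread when it was queried. Each row and column contains at most $d$ of them, and $W_{I^cJ^c}$ is a submatrix of $W^\circ$.

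For fixed symmetric $H,X$ and standard Gaussian $g$, Lieb's inequality [18, Cor. 3.3] gives $\mathbb E\operatorname{tr}e^{H+gX}\le\operatorname{tr}e^{H+X^2/2}$. Applying it at each query, conditionally on the past, yields
$$\mathbb E\operatorname{tr}\exp\big(\theta\,\mathcal D(\operatorname{Re}W^\circ)-\theta^2\mathcal V/2\big)\le2N\qquad(\theta>0).$$
Here $\mathcal V$ is the diagonal matrix that counts the retained entries in each row and column, so $\|\mathcal V\|\le d$. Hence
$$\Pr\big(\|\operatorname{Re}W^\circ\|\ge s\big)\le2Ne^{-s^2/(2d)},$$
and the same bound holds for the imaginary part. Since $r$ and $\log N$ are $O(D)$, the $L^{2r}$ norm of $\|W_{I^cJ^c}\|$ is at most $C\sqrt{dD}$.

*The heavy blocks.* First fix deterministic sets $I,J$ of size at most $d$, and complex unit vectors $z,z'$ of the appropriate dimensions. The variable $z^{\mathsf T}\Gamma_{IJ}z'$ is a centered Gaussian of bounded variance. The variable $z^{\mathsf T}\Gamma_{IJ^c}\Gamma_{IJ^c}^{\mathsf T}z'$ is a sum of at most $N$ independent, uniformly subexponential terms, one for each column. These terms are centered, because $\mathbb E\,\Gamma_{ij}\Gamma_{i'j}=0$ even when $i=i'$.

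Apply the Gaussian tail bound and Bernstein's inequality [19, Thm. 2.8.1] to real and imaginary parts. Then take a union bound over $1/4$-nets for $z$ and $z'$, each of size at most $9^{2d}$, and over the at most $(N+1)^{2d}$ pairs $(I,J)$. Integrating the tails shows that, in $L^{2r}$ norm,
$$\max_{I,J}\|\Gamma_{IJ}\|\le C\sqrt{dD},\qquad\max_{I,J}\|\Gamma_{IJ^c}\Gamma_{IJ^c}^{\mathsf T}\|\le C\big(\sqrt{NdD}+dD\big)\le C\sqrt{NdD}.$$
The second bound also holds for $\Gamma_{I^cJ}^{\mathsf T}\Gamma_{I^cJ}$, by symmetry. The same net argument gives $\|\Gamma\|\le C\sqrt N$ in $L^{2r}$. Because these bounds are uniform in $(I,J)$, they apply to the random heavy sets.

*Combining the blocks.* Order the indices of $\mathcal W$ with the heavy ones first. Then
$$\mathcal W=\mathcal W_0+\mathcal D(F),$$
where $\mathcal W_0$ is block diagonal with blocks $\mathcal D(\Gamma_{IJ})$ and $\mathcal D(W_{I^cJ^c})$. Up to a permutation of its columns, $F$ is the direct sum of $\Gamma_{IJ^c}$ and $\Gamma_{I^cJ}^{\mathsf T}$. In $L^{2r}$ norm, the bounds above read
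$$\|\mathcal W_0\|\le C\sqrt{dD},\qquad\|F\|\le C\sqrt N,\qquad\|FF^{\mathsf T}\|\le C\sqrt{NdD}.$$
Since $\mathcal D(F)^3=\mathcal D(FF^{\mathsf T}F)$,
$$\|\mathcal W^3\|\le\|FF^{\mathsf T}\|\,\|F\|+3\|\mathcal W_0\|\big(\|\mathcal W_0\|+\|F\|\big)^2.$$
By Hölder's inequality, the $L^{2r/3}$ norm of the right side is at most $CN\sqrt{dD}$. Substituting in (11) proves the lemma. ∎

To finish the proof of Thm. 3, take $d=\lfloor\eta N/D^7\rfloor$ for a small constant $\eta>0$, and suppose that $Q\le d^2$. By (10) and Lemma 2,
$$\Big|\frac d{dt}\,\mathbb E\,\Phi(Z_t)\Big|\le CN^2\big(C\rho^2\eta^{1/3}\big)^r.$$
Choose $\eta$, depending only on $q$, so that $C\rho^2\eta^{1/3}\le1/e$. Since $r\ge3\log n$, the derivative is $O(1/n)$ throughout $[0,\tau]$. This contradicts (9). Hence $Q>d^2\ge\kappa_q\,n^2/\log^{14}n$. ∎
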